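\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Pure Finite-Memory Equilibria in Multi-Player Discounted Sum Games:\\
the Threshold Problem Is Undecidable for Every Rational Discount Factor Other Than $1/p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta, Schewe and Wojtczak showed that it is NP-complete to decide whether a multi-player discounted sum game has a pure Nash equilibrium, or a pure leader strategy profile, that respects a fixed memory bound and pays the leader at least a given threshold. We settle this problem for finite memory of unspecified size. It is undecidable for every rational discount factor $\lambda\in(0,1)$ whose inverse is not an integer. This holds for turn-based games with deterministic transitions and a (large) number of players that depends only on $\lambda$. For the same games, the memory needed for an optimal pure equilibrium has no computable bound, and it is undecidable whether finite memory suffices. It is also undecidable whether some pure equilibrium, with no restriction on memory, pays the leader strictly more than a threshold. If $1/\lambda$ is an integer, then exponential memory suffices and these problems are decidable. The non-strict threshold problem for unrestricted memory remains open.
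\end{abstract}

\section{Introduction}

In a discounted sum game \cite{Shapley,ZP}, finitely many players steer a token through a finite graph. The owner of the current vertex picks the next edge, and each edge carries one reward per player. A reward collected in the $i$-th move is weighted by $\lambda^i$, where $0<\lambda<1$ is the discount factor. A strategy profile is a \emph{Nash equilibrium} if nobody gains by deviating alone. If one player, the \emph{leader}, can commit to her strategy in advance, then this condition is needed only for the others, and the profile is a \emph{leader strategy profile}. Under either notion, one looks for the profile that is best for the leader.

Gupta, Schewe and Wojtczak \cite{GSW} studied this question for pure strategies. They showed that additional memory can raise the leader's payoff, and that the optimum may require infinite memory. They therefore fixed a memory bound $b$. Their main theorem states that it is NP-complete to decide whether a threshold can be met within this bound.

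A designer who wants a finite-state solution does not usually know $b$. She can try $b=1,2,3,\ldots$, but she needs to know when to give up. We determine the rational discount factors for which this is possible. They are exactly the unit fractions.

\subsection{Related Work}

The examples of \cite{GSW} that need infinite memory rest on an observation of Chatterjee, Forejt and Wojtczak \cite{CFW}: hitting a discounted sum exactly may require an aperiodic sequence. Boker, Henzinger and Otop \cite{BHO} studied whether a given sum can be hit at all. This \emph{target discounted-sum problem} is still open \cite{Boker}, although a stochastic version has recently been solved \cite{BGRRV}. Its restriction to ultimately periodic sequences, which corresponds to finite memory, is decidable \cite{BHO}.

Filiot, Gentilini and Raskin \cite{FGR} reduced the target discounted-sum problem to the non-strict threshold problem for the cooperative Stackelberg value, and solved a gap version of the latter. Brice, Raskin and van den Bogaard \cite{BRB,Brice} showed that the existence of a Nash equilibrium with payoffs between given non-strict bounds is co-recursively enumerable and at least as hard as the target discounted-sum problem. These are the closest results we know of. They do not establish undecidability, and they do not address finite memory. Undecidability is known in neighbouring models, such as equilibria of undiscounted games with chance moves \cite{UW} and automata with several discount factors \cite{BHef}. Our games have no chance moves, no randomised strategies, and a single discount factor.

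We use several ideas from earlier work. The bound in Lemma~\ref{lem:timer}(a) is a Liouville-type estimate, as used for blocks of equal digits in \cite[Lemma~16]{BHO}. The digits in Lemma~\ref{lem:timer}(c) are generated as in rational base number systems \cite{AFS}. Repeating a counter machine simulation with an arbitrarily large initial resource, on which errors draw, is an idea from lossy counter machines \cite{Mayr} and energy games with imperfect information \cite{DDGRT}. It is classical that multiplication by two constants can realise an irrational rotation; see, e.g., \cite{Bosh}. Section~\ref{sec:integer} applies the standard gap technique for integral $1/\lambda$ \cite{BH,BHO}, and we include it to complete the classification.

\subsection{Results}

All strategies are pure. Each result holds both for Nash equilibria and for leader strategy profiles, and we say \emph{equilibrium} for either. Let $\lambda$ be rational with $1/\lambda\notin\mathbb N$. For games with a number of players that depends only on $\lambda$, we prove the following (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
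\begin{itemize}
\item It is undecidable whether some finite-memory equilibrium pays the leader at least a given threshold. The best payoff with finite memory cannot even be approximated.
\item It is undecidable whether finite memory suffices for an optimal equilibrium. When it does, its size has no computable bound.
\item With unrestricted memory, it is undecidable whether some equilibrium pays the leader strictly more than a given threshold.
\end{itemize}
If $1/\lambda\in\mathbb N$, then an optimal equilibrium with exponential memory can be computed (Theorem~\ref{thm:integer}).

The reduction has three steps. Write $\lambda=q/p$ in lowest terms, and let $\alpha=\log q/\log(p/q)$. We first show that two players can act as a timer that, after charging for $n$ ticks, runs for at most about $\alpha n$ ticks. We then combine timers to impose linear inequalities on the lengths of time intervals. These inequalities contain an unwanted term with an irrational coefficient, which comes from $\alpha$. Any surplus left by this term could pay for errors in a simulation, and any deficit would eventually stop a correct one. In the third step we cancel the term exactly in the long run, using a variable whose logarithm rotates by the same irrational amount. An infinite play with the required properties then exists precisely if a given counter machine halts.

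\section{Preliminaries}

A \emph{multi-player discounted sum game} consists of a finite directed graph in which every vertex has an outgoing edge, a finite set of players that includes the leader, an owner for each vertex, a reward $w_f(e)\in\mathbb Q$ for each player $f$ and edge $e$, a rational distribution on start vertices, and a rational discount factor $\lambda\in(0,1)$. Parallel edges are allowed. (In \cite{GSW} all vertices have the same actions. This can be arranged by duplicating edges, which affects nothing below.) The payoff of $f$ in a play $v_0e_0v_1e_1\ldots$ is $\sum_{i\ge0}\lambda^iw_f(e_i)$. A strategy maps each history that ends at a vertex of its player to an outgoing edge. A profile has \emph{finite memory} if a finite-state machine that reads the history can compute all its moves.

\begin{definition}[equilibrium]
A profile is a \emph{Nash equilibrium} if no player can increase her expected payoff by changing only her own strategy. It is a \emph{leader strategy profile} if this holds for all players except possibly the leader. Once one of the two notions is fixed, we call such profiles \emph{equilibria}, and we call the players subject to the condition \emph{constrained}. An equilibrium is \emph{optimal} if no equilibrium pays the leader more.
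\end{definition}

Optimal leader strategy profiles are the \emph{leader equilibria} of \cite{GSW}. Strategies see the start vertex, so different start vertices can be treated separately.

Let $r_f(v)$ be the value at $v$ of the zero-sum game in which all other players minimise the payoff of $f$. Both sides have optimal positional strategies \cite{ZP}. A play is \emph{stable} if
\[
 \sum_{i\ge0}\lambda^iw_f(e_{j+i})\ \ge\ r_f(v_j)\qquad\text{for all $j\ge0$ and all constrained players $f$.}
\]

\begin{theorem}[{\cite[Section~4]{GSW}}]\label{thm:gsw}
Stable plays exist from every vertex. A play is the outcome of an equilibrium if and only if it is stable. In this case it is the outcome of a reward and punish equilibrium, which follows the play until some player deviates and then uses optimal positional strategies against that player.
\end{theorem}

Hence \emph{the outcomes of finite-memory equilibria are exactly the ultimately periodic stable plays}. This is true whether or not the memory for the punishment is counted, so our results apply to both memory models of \cite{GSW}.

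Throughout, $\lambda=q/p$ is in lowest terms and $\beta=1/\lambda$. We write $\{x\}=x-\lfloor x\rfloor$ for the fractional part of a real number.

\section{Leader and Nash equilibria for unit fractions}\label{sec:integer}

When $\beta$ is an integer, it is enough to remember how much is currently owed to each player.

\begin{theorem}\label{thm:integer}
For games with $1/\lambda\in\mathbb N$, there is an optimal equilibrium with exponentially many memory states. Such an equilibrium and its payoff can be computed in exponential time.
\end{theorem}

\begin{proof}
Let $W=\max_{f,e}|w_f(e)|/(1-\lambda)$. The values $r_f(v)$ can be found by trying all positional strategies. They are payoffs of simple lassos, so they and the rewards have a common denominator $N$ with polynomially many bits. For a play and a constrained player $f$, define the debts
\[
 c_0=r_f(v_0),\qquad c_{j+1}=\max\bigl(r_f(v_{j+1}),\ \beta(c_j-w_f(e_j))\bigr),
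\]
and let $s_j=\sum_i\lambda^iw_f(e_{j+i})$. If the play is stable, then $c_j\le s_j\le W$ by induction. If $s_j<r_f(v_j)$ for some $j$, then $c_{j+n}-s_{j+n}\ge\beta^n(r_f(v_j)-s_j)$, so the debts are unbounded. Thus a play is stable if and only if all debts stay at most $W$.

Debts are multiples of $1/N$ and are at least $-W$. The stable plays are therefore the infinite paths of an exponentially large graph, whose nodes consist of a vertex and a vector of debts. After dead ends are removed, maximising the leader's payoff in this graph is a one-player discounted game. Linear programming yields an optimal positional solution, and Theorem~\ref{thm:gsw} turns it into the required equilibrium.
\end{proof}

From now on we assume $q\ge2$ and put
\[
 \alpha=\frac{\log q}{\log\beta}>0,\qquad\text{so that }\beta^\alpha=q .
\]
The number $\alpha$ is irrational, because no positive power of $p$ is a power of $q$.

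\section{Reward and punish strategy profiles as timers}

We first replace games by automata, which are easier to program.

\begin{definition}[automaton with accounts]
An \emph{automaton with $k$ accounts} is a finite directed multigraph with an initial state. Each transition $\tau$ has payments $w_1(\tau),\ldots,w_k(\tau)\in\mathbb Z$, \emph{audits} a set of accounts, and may be \emph{marked}. A \emph{run} is an infinite path $\tau_0\tau_1\ldots$ from the initial state, and its steps are called \emph{ticks}. Put $\mu=\lambda^{k+2}$. The run is \emph{solvent} if
\[
 \sum_{j\ge0}\mu^jw_f(\tau_{n+j})\ge0\qquad\text{whenever $\tau_n$ audits account $f$.}
\]
\end{definition}

For such an automaton and $\kappa\in\{0,1\}$, we define a game $\mathcal G_\kappa$ with discount factor $\lambda$. Its players are the leader, followers $1,\ldots,k$, and a \emph{guard}. To \emph{stop} means to move to an absorbing vertex. All rewards not mentioned are $0$.
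\begin{itemize}
\item The guard owns the start vertex. He may stop, or he may enter the initial state, which pays the leader $1$.
\item The leader owns the states. She may stop, or she may choose an outgoing transition $\tau$.
\item The token then visits $(\tau,1),\ldots,(\tau,k+1)$ and moves on to the target state of $\tau$. For $f\le k$, follower $f$ owns $(\tau,f)$ and may stop there if $\tau$ audits $f$. The guard owns $(\tau,k+1)$ and may always stop there.
\item The edge from $(\tau,k+1)$ to the target state pays $w_f(\tau)$ to each follower $f$. It pays $\kappa$ to the leader if $\tau$ is marked.
\item Every stop, except the one at the start vertex, pays the guard $-1$.
\end{itemize}
One tick takes $k+2$ moves, which explains the choice of $\mu$.

\begin{lemma}\label{lem:game}
Under either notion of equilibrium, the equilibrium outcomes of $\mathcal G_\kappa$ are the play that stops at the start vertex and the plays that trace solvent runs.
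\end{lemma}

\begin{proof}
Consider the outcome of a leader strategy profile that does not stop at the start. It cannot stop later, because the guard would then prefer to stop at the start. So it traces a run. This run is solvent, because a follower who stops at an audit receives $0$ from then on.

Conversely, take one of the listed plays. Let the players follow it, and let the guard stop at his next opportunity after any deviation. The guard receives $0$, which is his maximum. A follower can deviate only by stopping at an audit, which does not help in a solvent run. A deviating leader receives no further reward, and her rewards on the play are non-negative. So this profile is a Nash equilibrium.
\end{proof}

Our automata consist of a finite control and a number of \emph{timers}, each of which uses two accounts. Write $\mu=Q/P$ in lowest terms. Then $2\le Q<P$ and $\log Q/\log(1/\mu)=\alpha$, \emph{whatever $k$ is}. We can therefore decide how many timers we need before $P$ and $Q$ are known.

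In each tick a timer is idle, charging, or discharging. Its non-idle ticks are divided into \emph{lives}. A life consists of $n\ge4$ charging ticks followed by $m\ge0$ discharging ticks, and a phase may last forever. A life obeys the following rules, all of which a finite control can enforce.
\begin{itemize}
\item The charging ticks choose integer digits $d_0,d_1,\ldots$ with $|d_j|\le PQ$ and $Q\nmid d_0$. The last three digits of a finite charging phase are $0$.
\item The digit $d_j$ is paid to the first account and $-d_j$ to the second.
\item The last tick of the life pays an additional $1$ to both accounts. There are no other payments.
\item The first tick of the life audits both accounts. There are no other audits.
\end{itemize}

\begin{lemma}\label{lem:timer}
Let $c_0=4\log P/\log(1/\mu)$.
\begin{enumerate}
\item[(a)] If, in a solvent run, a life has charged for $n$ ticks and has so far discharged for $m$ ticks, then $m\le\alpha n$.
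\item[(b)] In an ultimately periodic solvent run, no life charges forever.
\item[(c)] Suppose that each life of a timer either charges forever or is finite with $\alpha n-m\ge c_0$. Then the digits of each life can be chosen, depending only on the length of its charging phase, so that all audits of the timer succeed.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Assume $m\ge1$, and count ticks from the start of the life. Let $X=\sum_{j=0}^{n-4}d_j\mu^j$. The integer $P^{n-4}X$ is congruent to $d_0P^{n-4}$ modulo $Q$, so it is not zero. Hence $|X|\ge P^{4-n}$. There are no further payments before tick $n+m-1$, and any discounted sum of payments has absolute value at most $(PQ+1)/(1-\mu)\le P^3$. The two audits therefore give
\[
 P^{4-n}\le|X|\le\mu^{n+m-1}P^3 .
\]
So $\mu^{-m}\le Q^{n-1}$, and $m\le\alpha n$ follows.

(b) For such a life, the audits give $\sum_jd_j\mu^j=0$. If the digits have eventual period $\pi$, then $(1-z^\pi)\sum_jd_jz^j$ is an integer polynomial in $z$ with constant term $d_0$ and root $Q/P$. This forces $Q\mid d_0$, a contradiction.

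(c) For a finite life, the hypothesis says $\mu^{-m}\le Q^nP^{-4}$, so $n>4$. Let $N=n-4$ and $x_N=1$. For $j=N,\ldots,1$, choose $d_j\in\{0,\ldots,P-1\}$ such that
\[
 x_{j-1}=(x_j-d_jQ^j)/P
\]
is an integer, and finally put $d_0=x_0$. Downward induction gives $|x_j|\le PQ^{j+1}$, because $Q+1\le P$. In particular $|d_0|\le PQ$. We have $\sum_{j\le N}d_jQ^jP^{N-j}=1$, so $Q\nmid d_0$ and $X=P^{4-n}$. The life is thus worth at least $\mu^{n+m-1}-P^{4-n}$ to each account. This is non-negative, since $\mu^{-m}\le Q^{n-1}P^{-3}$.

For an infinite charging phase, take a pointwise limit of a subsequence of these digit strings as $n\to\infty$. It obeys the rules and has discounted sum $0$. Every audit now concerns a sum of non-negative contributions of lives, so it succeeds.
\end{proof}

A single timer compares two adjacent intervals. To compare sums of intervals, we let many timers share their charge. We identify tick $t$ with the interval $[t,t+1)$.

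\begin{definition}[pool]
A \emph{pool} has $g$ \emph{gain lanes} that open at times $a_1\le\dots\le a_g$, has $L$ \emph{loss lanes} that open at times $b_1\le\dots\le b_L$ with $b_1>a_1$, and ends at a time $Z$ later than all of these. Let $N_+(t)$ and $N_-(t)$ be the numbers of gain and loss lanes opened at or before time $t$. The \emph{balance} of the pool is
\[
 E(t)=\int_{a_1}^t\bigl(\alpha N_+(t')-N_-(t')\bigr)\,dt' .
\]
A bank of $g+L$ timers \emph{serves} the pool if, at each time $t\in[a_1,Z)$, exactly $N_+(t)$ of them are charging and at least $N_-(t)$ are discharging, and no life crosses an end of this interval.
\end{definition}

In part (a) of the next lemma, we allow that some lanes never open or that the pool never ends. In part (b), lives are placed in continuous time, without digits and without the requirement $n\ge4$.

\begin{lemma}\label{lem:pool}
\begin{enumerate}
\item[(a)] If a pool is served in a solvent run, then $E(t)\ge\alpha$ for every integer $t\in(a_1,Z]$.
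\item[(b)] Suppose that all times of a pool are rational, and that
\begin{enumerate}
\item[(P1)] for each $j$, more than $(j-1)/\alpha$ gain lanes open strictly before $b_j$, and
\item[(P2)] $E(t)>0$ for all $t\in(a_1,Z]$.
\end{enumerate}
Then the pool can be served by finitely many lives whose phases have rational endpoints and lengths $n>0$ and $m<\alpha n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Truncate all lives at time $t$. Then $E(t)$ is at least the sum of $\alpha n-m$ over the truncated lives. Each term is non-negative by Lemma~\ref{lem:timer}(a). Some timer charges in tick $t-1$, and its life contributes at least $\alpha$.

(b) Conditions (P1) and (P2) survive small changes of the $b_j$ and of $\alpha$. Move the $b_j$ slightly earlier, so that they are distinct rationals; serving the new pool also serves the old one. Then choose $\alpha'\in(0,\alpha)$ such that both conditions hold with $\alpha'$ in place of $\alpha$, and write $E'$ for the corresponding balance.

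Every open gain lane will hold one charging timer, and every open loss lane one discharging timer. A \emph{switch} occurs at a time $t<Z$ when a loss lane opens or the life of its timer ends. At a switch we move the oldest charging timer, of age $n$ say, into that lane, and we start a new life in the vacated gain lane. We schedule the moved timer to end at $t+m$, where $m\in(\alpha'n,\alpha n)$ is rational and $t+m$ differs from all $b_j$ and from all other scheduled ends. No two switches coincide and $b_1>a_1$, so $n>0$ at each switch. At time $Z$ we end all lives. At most $g+L$ timers are in use at any time.

It remains to show that $Z$ is reached after finitely many switches. Otherwise the switching times increase to a limit $t^*\le Z$. Call a loss lane \emph{busy} if it switches infinitely often. Choose $t_1<t^*$ such that, during $(t_1,t^*)$, no lane opens and only busy lanes switch. Let $g'$ and $L'$ be the numbers of open gain and loss lanes in this interval.

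Define the \emph{content} of a charging timer as $\alpha'$ times its age, and that of a discharging timer as its remaining scheduled time. Moving a timer to a loss lane increases its content. Let $H(t)\ge0$ be the total content of the gain lanes and the busy lanes. Each switch restarts the oldest charging timer, so the ages of all charging timers tend to $0$ as $t\to t^*$. Each timer placed in a busy lane ends before $t^*$. Hence $H(t)\to0$.

If some open loss lane is not busy, then on $(t_1,t^*)$ the function $H$ has only upward jumps and has slope at least $\alpha'g'-(L'-1)$. This slope is positive by (P1), so $H$ cannot tend to $0$. If all open loss lanes are busy, then $H(t)$ is the total content of the pool. So $H(t)\ge E'(t)$, which tends to $E'(t^*)>0$ by (P2). This is again a contradiction.
\end{proof}

\section{Constraints on the lengths of intervals}

We now use pools to enforce linear inequalities. Call $y\in\mathbb R^d$ \emph{admissible} if its first coordinate, always denoted by $D$, is positive and all its coordinates lie in $[0,D]$. We will encode $y$ in a round of $D$ ticks.

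Let $\mathcal L$ be a finite set of rational linear forms $\ell(y,y')$ in $2d$ variables. A \emph{constraint graph} over $\mathcal L$ is a finite directed multigraph with an initial node that has an outgoing edge. Each edge $\sigma$ carries a non-empty set $\mathcal L(\sigma)\subseteq\mathcal L$. Paths in a constraint graph start at the initial node.

The order of the quantifiers in the next theorem matters. The number $\omega$ depends on the magnitude of the coefficients, but not on their denominators. This will allow us to use $\beta^\omega$ in a coefficient.

\begin{theorem}\label{thm:compile}
For all integers $d\ge1$ and $K\ge2d$, there are an integer $R\ge4$ and reals $\omega_{-1},\omega_0,\ldots,\omega_{R-1}$ with the following properties. Their sum $\omega$ lies in $(0,1)$, the number $\beta^\omega$ is rational, and
\begin{equation}\label{eq:suffix}
 \sum_{j=j_0}^{R-1}\omega_j\le0\qquad\text{for every }j_0\ge0 .
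\end{equation}
Moreover, for every $\mathcal L$ with coefficients in $[-K,K]$, there is a $k$ such that every constraint graph over $\mathcal L$ can be effectively turned into an automaton with $k$ accounts that satisfies (a)--(c).
\begin{enumerate}
\item[(a)] The automaton has a solvent run without marked transitions.
\item[(b)] Suppose that it has a solvent run that is ultimately periodic or contains a marked transition. Then there are a path $\sigma_1\sigma_2\ldots$ and admissible vectors $y_0,y_1,\ldots$ with
\begin{equation}\label{eq:sound}
 \sum_{j=-1}^{R-1}\omega_jD_{i+j}+\ell(y_i,y_{i+1})\ge\alpha\qquad\text{for all }i\ge1,\ \ell\in\mathcal L(\sigma_i).
\end{equation}
\item[(c)] Suppose that $(\sigma_i,y_i)_{i\ge1}$ is periodic, $\sigma_1\sigma_2\ldots$ is a path, each $y_i$ is admissible with $D_i=1$, and
\begin{equation}\label{eq:complete}
 \omega+\ell(y_i,y_{i+1})>0\qquad\text{for all }i\ge1,\ \ell\in\mathcal L(\sigma_i).
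\end{equation}
Then the automaton has an ultimately periodic solvent run that contains a marked transition.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Constants.} Choose integers $h$ and $g_0$, and define the other constants, as follows:
\begin{gather*}
 S=d+2,\qquad \alpha h>K,\qquad M=\lceil\alpha h\rceil+K,\qquad \theta=S(M-\alpha h),\\
 \alpha g_0>4SM,\qquad g=g_0+4Sh,\qquad L=\lceil\alpha g\rceil,\\
 \omega_{-1}=\alpha g_0,\quad \omega_0=\alpha g_0-\theta,\quad \omega_1=\alpha g_0-3\theta,\quad \omega_2=\alpha g_0-4\theta,\quad \omega_j=\alpha g-L\ \ (j\ge3).
\end{gather*}
The first four $\omega_j$ are positive and $\omega_{-1}>1$. The others lie in $(-1,0)$, because $\alpha$ is irrational. Let $R\ge4$ be least with $\omega=\sum_{j=-1}^{R-1}\omega_j<1$. Then $\omega>0$. Inequality \eqref{eq:suffix} is clear for $j_0\ge3$, and for $j_0\le2$ the sum is at most $\omega-\omega_{-1}<0$. Since $\omega\in\mathbb Z+\alpha\mathbb Z$ and $\beta^\alpha=q$, the number $\beta^\omega$ is rational.

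\medskip\noindent\emph{Removing denominators.} Write $\ell\in\mathcal L$ as $\sum_{e=1}^{2d}c_ex_e$, where $x_1,\ldots,x_{2d}$ are the coordinates of $y$ and $y'$. Let $N$ be a common denominator of the $c_e$. Introduce auxiliary variables $z_1,\ldots,z_{N-1}$ for this form, which belong to the same round as $y$, and put $z_0=z_N=0$. Define the \emph{pieces} of $\ell$ by
\[
 \ell_n=\sum_e\bigl(\lfloor nc_e\rfloor-\lfloor(n-1)c_e\rfloor\bigr)x_e+2d\,(z_n-z_{n-1}),\qquad n=1,\ldots,N .
\]
Each piece has integer coefficients in $[-K,K]$ and uses at most $S$ variables from each of the two rounds. For all values of the $z_n$, the average of the pieces is $\ell$. Conversely, if all $x_e\in[0,1]$, then the values
\begin{equation}\label{eq:z}
 z_n=\frac1{2d}\sum_e\{nc_e\}\,x_e\in[0,1]
\end{equation}
make every piece equal to $\ell$.

\medskip\noindent\emph{Rounds.} The control divides a run into rounds $[T_i,T_{i+1})$ of lengths $D_i\ge1$, where $T_0=0$. A round may last forever. Transitions are marked from round $4$ on. At time $T_{i-1}$ the control chooses the edge $\sigma_i$ of a path. One special timer charges in every tick and starts a new life with each round.

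Each variable $x$, whether a coordinate of $y$ or auxiliary, gets a \emph{mirror} variable $\bar x$. For each variable and each mirror, the control has a bit that is on during an initial part of each round and off for the rest. The length of this part in round $r$ is its value $x_r$, respectively $\bar x_r$, which lies in $[0,D_r]$. The bit of $D$ is always on.

\medskip\noindent\emph{Pools.} Let $i\ge1$, and let $\ell_n$ be a piece of a form in $\mathcal L(\sigma_i)$, applied to rounds $i$ and $i+1$. Adding terms $0\cdot D$ if necessary, write it as a sum of exactly $S$ terms $c\,x_r$ with $r=i$ and exactly $S$ such terms with $r=i+1$. Assign to each term a number $\nu\in\{\lfloor\alpha h\rfloor,\lceil\alpha h\rceil\}$. For \emph{each} of the $2^{2S}$ assignments, the control requires that the following pool, which ends at $Z=T_{i+R}$, is served.
\begin{center}
\begin{tabular}{llcc}
\toprule
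 & time & gain lanes opened & loss lanes opened\\
\midrule
once & $T_{i-1}$ & $g_0$ & $0$\\
\midrule
for each term $c\,x_r$ & $T_r$ & $0$ & $M-\nu-c$\\
 & $T_r+x_r$ & $h$ & $\nu+c$\\
 & $T_r+\bar x_r$ & $h$ & $\nu$\\
 & $T_{r+1}$ & $0$ & $M-\nu$\\
\midrule
once & $T_{i+3}$ & $0$ & $L-4SM$\\
\bottomrule
\end{tabular}
\end{center}
All entries are non-negative, and in total $g$ gain lanes and $L$ loss lanes are opened. We call these the pools of \emph{step} $i$. They last for $R+1$ rounds, so we reserve one bank of timers for each combination of a piece, an assignment, and a residue of $i$ modulo $R+1$. Banks that are not in use are idle. The number of timers, and hence $k$, does not depend on the constraint graph. The numbers of open lanes are determined by the current bits, the last $R+1$ edges chosen, and a bounded round counter. A finite control can therefore enforce all these requirements.

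A gain lane opened at $a$ contributes $\alpha(Z-a)$ to $E(Z)$, and a loss lane opened at $b$ contributes $-(Z-b)$. The lanes of one term thus contribute
\[
 c\,x_r+(\nu-\alpha h)(x_r+\bar x_r-D_r)-(M-\alpha h)\bigl((Z-T_r)+(Z-T_{r+1})\bigr).
\]
Add these over all terms, together with $\alpha g_0(Z-T_{i-1})-(L-4SM)(Z-T_{i+3})$. Using $\alpha g_0-4\theta-(L-4SM)=\alpha g-L$, we obtain
\begin{equation}\label{eq:balance}
 E(Z)=\sum_{j=-1}^{R-1}\omega_jD_{i+j}+\ell_n+\sum_{\text{terms}}(\nu-\alpha h)(x_r+\bar x_r-D_r).
\end{equation}

\medskip\noindent\emph{Proof of (a).} Let round $0$ last forever. Only the special timer and $g_0$ timers in each pool of step $1$ are active. Let them all charge forever, and apply Lemma~\ref{lem:timer}(c).

\medskip\noindent\emph{Proof of (b).} We first show that all rounds are finite. For an ultimately periodic run, this is Lemma~\ref{lem:timer}(b) applied to the special timer. For a run with a marked transition, rounds $0$ to $3$ are finite. If a round $r\ge4$ lasted forever, then a pool of step $r-3$ would never end and would have all its lanes open from $T_r$ on. Its balance would tend to $-\infty$, contrary to Lemma~\ref{lem:pool}(a).

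So the run defines a path and admissible vectors. The two possible values of $\nu-\alpha h$ have opposite signs. For each piece there is therefore an assignment that makes the last sum in \eqref{eq:balance} non-positive. Lemma~\ref{lem:pool}(a) then gives $\sum_j\omega_jD_{i+j}+\ell_n\ge\alpha$. Averaging over the pieces of $\ell$ yields \eqref{eq:sound}.

\medskip\noindent\emph{Proof of (c).} The inequalities \eqref{eq:complete} are strict and, by periodicity, finite in number. We may thus assume that all $y_i$ are rational. We work in continuous time first. Put $T_i=i$, choose the auxiliary variables by \eqref{eq:z}, and put $\bar x_r=1-x_r$. The values in round $0$ play no role, and we copy them from round $1$. By \eqref{eq:balance} and \eqref{eq:complete}, every pool has $E(Z)>0$.

Consider a pool of step $i$. Its first $4SM$ loss lanes open strictly after $g_0>4SM/\alpha$ gain lanes. The others open at $T_{i+3}$, strictly after all $g>(L-1)/\alpha$ gain lanes. So (P1) holds. The balance increases until $T_{i+3}$, with slope at least $\alpha g_0-4SM>0$, and then decreases linearly to $E(Z)>0$. So (P2) holds.

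Up to translation there are only finitely many pools. Serve them by Lemma~\ref{lem:pool}(b), using the same solution for translates. Now multiply all times by a large integer, chosen so that all times become integers and all lives, including those of the special timer, satisfy $\alpha n-m\ge c_0$. Lemma~\ref{lem:timer}(c) supplies the digits. The resulting run is solvent and ultimately periodic, and it reaches round $4$.
\end{proof}

\section{Equilibria with finite but unbounded memory}

A \emph{two-counter machine} $\mathcal M$ is a finite directed multigraph with an initial state and a different halting state. Each edge increments a counter, decrements a counter, or tests a counter for zero. A path from the initial state is \emph{valid} if, starting from zero, no counter becomes negative and every tested counter is zero when it is tested. The machine \emph{halts} if some valid path reaches the halting state. Halting is complete for the recursively enumerable sets \cite{Minsky}. We may assume that the initial state has an outgoing edge and that the halting state has none. We then add a \emph{restart} edge from the halting state to the initial state.

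We use $d=6$ variables $y=(D,B,\xi,\eta,u^1,u^2)$. Here $u^1$ and $u^2$ store the counters in multiples of a unit $\eta$, which is halved in each step. A restart earns a bonus $\eta$, and errors are penalised. The variable $B$ carries savings from one round to the next. The variable $\xi$ decides when a tax $D$ is levied, and it will do so in a fraction $\omega$ of the rounds.

We fix the constants in the following order. Put $\Lambda=3+\beta^2/\ln\beta$, and choose integers
\[
 C\ge(3+\beta)\Lambda+5,\qquad K\ge\max(C\beta+2,\,12).
\]
Take $R$, the $\omega_j$ and $\omega$ from Theorem~\ref{thm:compile}, and put $\rho=\beta^\omega$. This is a rational number in $(1,\beta)$.

The constraint graph of $\mathcal M$ has two copies of each edge, including the restart edge, labelled with $s=0$ and $s=1$. Such a copy $\sigma$ has the following \emph{error forms}.
\begin{itemize}
\item In all cases: $\pm(D'-D)$, $\ \pm(\xi'-\rho\lambda^s\xi)$, and $\lambda D-\xi$.
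\item If $\sigma$ is not a restart and changes the counters by $(\delta^1,\delta^2)$: the forms $\pm(\eta'-\eta/2)$ and $\pm\bigl((u^a)'-(u^a+\delta^a\eta)/2\bigr)$ for $a=1,2$. If $\sigma$ tests counter $a$, then also $u^a$.
\item If $\sigma$ is a restart: $(u^1)'$ and $(u^2)'$.
\end{itemize}
Let $\chi=1$ for restarts and $\chi=0$ otherwise. The set $\mathcal L(\sigma)$ consists of the forms
\[
 2(B-B')-sD+\chi\eta-C\,F,\qquad\text{where $F$ is an error form of $\sigma$.}
\]
Their coefficients are rational and lie in $[-K,K]$. Over all machines, only a finite set $\mathcal L$ of forms occurs, and this set depends only on $\lambda$. Given a path and vectors $y_i$, we write $s_i$ and $\chi_i$ for the labels of $\sigma_i$. We let $e_i\ge0$ be the largest value at $(y_i,y_{i+1})$ of an error form of $\sigma_i$.

\begin{lemma}\label{lem:halts}
If $\mathcal M$ halts, then the hypothesis of Theorem~\ref{thm:compile}(c) holds.
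\end{lemma}

\begin{proof}
A valid halting path followed by a restart is a cycle, of length $\Pi$ say. Repeat it forever. Let $\zeta=2^{1-\Pi}$, and let $\omega'\in(0,1)$ be a rational number close to $\omega$. For $i\ge1$, let $j=(i-1)\bmod\Pi$, and let $n^1,n^2\le j$ be the counter values after $j$ edges of the path. Put
\begin{gather*}
 D_i=1,\qquad \eta_i=2^{-j},\qquad u^a_i=2^{-j}n^a,\qquad s_i=\lfloor(i+1)\omega'\rfloor-\lfloor i\omega'\rfloor,\\
 \xi_i=\beta^{\{i\omega'\}-1},\qquad 2B_i=\{i\omega'\}+\zeta(1-j/\Pi).
\end{gather*}
This sequence is periodic and its vectors are admissible. We have $\xi_i\in[\lambda,1)$ and $\xi_{i+1}=\beta^{\omega'}\lambda^{s_i}\xi_i$, and the counters are simulated exactly. So $e_i\le|\beta^{\omega'}-\beta^\omega|$. Also
\[
 2(B_i-B_{i+1})=s_i-\omega'+\zeta/\Pi-\chi_i\zeta\qquad\text{and}\qquad\chi_i\eta_i=\chi_i\zeta .
\]
The left side of \eqref{eq:complete} is therefore at least $\zeta/\Pi+\omega-\omega'-C|\beta^{\omega'}-\beta^\omega|$. This is positive when $\omega'$ is close enough to $\omega$.
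\end{proof}

For the converse we need two estimates. Both hold for any path $\sigma_1\sigma_2\ldots$ and any admissible vectors $y_i$. The first shows that the tax cancels the term $\omega D$, up to the errors.

\begin{lemma}\label{lem:rotation}
For all $n\ge1$,
\[
 \sum_{i=1}^n(\omega-s_i)D_i\ \le\ 3D_1+(C-2)\sum_{i=1}^ne_i .
\]
\end{lemma}

\begin{proof}
Let $\varphi(x)=2+\log_\beta x$ on $[\lambda^2,\beta]$, and extend $\varphi$ by the constant $0$ to the left and by $3$ to the right. For $D>0$, put $\Phi(D,\xi)=D\,\varphi(\xi/D)$. Then $0\le\Phi(D,\xi)\le3D$. The function $\Phi$ is continuous and piecewise smooth, with partial derivatives $\varphi(x)-x\varphi'(x)$ and $\varphi'(x)$ at $x=\xi/D$. Both have absolute value at most $\Lambda$. So $\Phi$ is $\Lambda$-Lipschitz for the $1$-norm.

Let $\tilde\xi=\max(\xi_i,\lambda D_i)$. Then $\tilde\xi\in[\lambda D_i,D_i]$ and $|\tilde\xi-\xi_i|\le e_i$. Both $\tilde\xi/D_i$ and $\rho\lambda^{s_i}\tilde\xi/D_i$ lie in $[\lambda^2,\beta]$, so
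\[
 (\omega-s_i)D_i=\Phi(D_i,\rho\lambda^{s_i}\tilde\xi)-\Phi(D_i,\tilde\xi).
\]
The first argument is within distance $(2+\beta)e_i$ of $(D_{i+1},\xi_{i+1})$, and the second is within distance $e_i$ of $(D_i,\xi_i)$. Hence
\[
 (\omega-s_i)D_i\le\Phi(D_{i+1},\xi_{i+1})-\Phi(D_i,\xi_i)+(3+\beta)\Lambda e_i .
\]
Sum over $i$, and use $\Phi(D_{n+1},\xi_{n+1})\le3D_{n+1}\le3D_1+3\sum_{i\le n}e_i$ and $3+(3+\beta)\Lambda\le C-2$.
\end{proof}

The second estimate shows that an unearned bonus is bounded by the errors made to obtain it.

\begin{lemma}\label{lem:bonus}
If $\mathcal M$ does not halt and $\sigma_r$, $\sigma_{r'}$ are consecutive restarts, then $\eta_{r'}\le2\sum_{i=r}^{r'-1}e_i$.
\end{lemma}

\begin{proof}
Write $\varepsilon=\sum_{i=r}^{r'-1}e_i$. The path $\sigma_{r+1}\ldots\sigma_{r'-1}$ leads from the initial to the halting state, so it is not valid. For a counter, let $n_i\in\mathbb Z$ be the sum of its changes along $\sigma_{r+1}\ldots\sigma_{i-1}$. For one of the counters there is then a $j\in[r+1,r']$ such that either $n_j<0$, or $j<r'$, $n_j>0$ and $\sigma_j$ tests this counter. Let $u$ be its variable. For $r+1\le i\le j$, put
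\[
 \psi_i=2^{i-j}\bigl(u_i+(n_j-n_i)\eta_i\bigr).
\]
For $i<j$ and $\delta=n_{i+1}-n_i$, we have
\[
 \psi_{i+1}-\psi_i=2^{i+1-j}\Bigl(\bigl(u_{i+1}-\tfrac12(u_i+\delta\eta_i)\bigr)+(n_j-n_{i+1})\bigl(\eta_{i+1}-\tfrac12\eta_i\bigr)\Bigr).
\]
As $|n_j-n_{i+1}|\le j-i-1$, this has absolute value at most $2^{i+1-j}(j-i)e_i\le e_i$. Now $\psi_j=u_j$, $n_{r+1}=0$, and $0\le u_{r+1}\le e_r$. Therefore
\[
 \bigl|u_j-2^{r+1-j}n_j\eta_{r+1}\bigr|\le\sum_{i=r}^{j-1}e_i .
\]
If $n_j<0$, we use $u_j\ge0$. In the other case we use $u_j\le e_j$. Either way, $2^{r+1-j}\eta_{r+1}\le\varepsilon$. Finally, $\eta_{i+1}\le\eta_i/2+e_i$ for $r<i<r'$, so $\eta_{r'}\le2^{r+1-r'}\eta_{r+1}+\varepsilon\le2\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:nothalts}
If $\mathcal M$ does not halt, then no infinite path and admissible vectors satisfy \eqref{eq:sound}.
\end{lemma}

\begin{proof}
Suppose that they do. Below, $O(1)$ may depend on the path and the vectors, but not on $n$. In each step take the error form of largest value, and sum \eqref{eq:sound} over $i=1,\ldots,n$. Since $B_{n+1}\ge0$, we get
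\begin{equation}\label{eq:sum}
 n\alpha+C\sum_{i=1}^ne_i\ \le\ \sum_{i=1}^n\sum_{j=-1}^{R-1}\omega_jD_{i+j}-\sum_{i=1}^ns_iD_i+\sum_{i=1}^n\chi_i\eta_i+2B_1 .
\end{equation}
For $t\ge R$, the coefficient of $D_t$ in the double sum is the sum of the $\omega_j$ with $j\ge t-n$. This equals $\omega$ if $t<n$, and it is at most $0$ if $t\ge n$, by \eqref{eq:suffix}. So the double sum is at most $\omega\sum_{i=1}^nD_i+O(1)$. Lemma~\ref{lem:rotation} now bounds the first two terms on the right of \eqref{eq:sum} together by $(C-2)\sum_{i\le n}e_i+O(1)$. The first restart, if there is one, contributes $O(1)$ to the third term, so Lemma~\ref{lem:bonus} bounds this term by $2\sum_{i\le n}e_i+O(1)$. Hence $n\alpha\le O(1)$ for all $n$, which is absurd.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\lambda\in(0,1)$ be rational with $1/\lambda\notin\mathbb N$. From a two-counter machine $\mathcal M$ one can compute games $\mathcal G_0$ and $\mathcal G_1$ with discount factor $\lambda$ and a single start vertex, such that the following holds both for pure Nash equilibria and for pure leader strategy profiles.
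\begin{enumerate}
\item The optimal payoff of the leader in $\mathcal G_0$ is $1$.
\item If $\mathcal M$ halts, then $\mathcal G_0$ has a finite-memory equilibrium that pays the leader $1$, and $\mathcal G_1$ has one that pays her more than $1$.
\item If $\mathcal M$ does not halt, then every finite-memory equilibrium of either game pays the leader $0$, and her optimal payoff in $\mathcal G_1$ is $1$.
\end{enumerate}
The number of players depends only on $\lambda$, and the rewards come from a finite set of integers that depends only on $\lambda$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:compile} to the constraint graph of $\mathcal M$, and let $\mathcal G_0$ and $\mathcal G_1$ be the games of the resulting automaton. The number $k$ of accounts depends only on $\lambda$. Hence so do the number $k+2$ of players and the bound $PQ+1$ on the absolute values of the rewards.

Lemma~\ref{lem:game} describes the equilibrium outcomes. Stopping at the start pays the leader $0$. A solvent run pays her $1$, except that in $\mathcal G_1$ it pays her more if it contains a marked transition. By Theorem~\ref{thm:gsw}, an outcome can be realised with finite memory if and only if it is ultimately periodic.

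By Theorem~\ref{thm:compile}(a), both games have an equilibrium that pays the leader $1$. This proves the first claim. If $\mathcal M$ halts, then Lemma~\ref{lem:halts} and Theorem~\ref{thm:compile}(c) provide an ultimately periodic solvent run with a marked transition. This proves the second claim. If $\mathcal M$ does not halt, then Lemma~\ref{lem:nothalts} and Theorem~\ref{thm:compile}(b) show that no solvent run is ultimately periodic and that none contains a marked transition. This proves the third claim.
\end{proof}

\begin{corollary}\label{cor:main}
Fix a rational $\lambda\in(0,1)$ with $1/\lambda\notin\mathbb N$, and either notion of pure equilibrium. The following holds for games with discount factor $\lambda$, already for a fixed number of players that depends on $\lambda$.
\begin{enumerate}
\item Deciding whether some finite-memory equilibrium pays the leader at least a given rational threshold is complete for the recursively enumerable sets.
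\item No algorithm approximates the supremum of her payoffs in finite-memory equilibria with additive error less than $1/2$.
\item It is undecidable whether there is an optimal equilibrium with finite memory.
\item For the games that have one, no computable function of the size of the game bounds the memory that it needs.
\item It is undecidable whether some equilibrium, with no restriction on memory, pays the leader strictly more than a given rational threshold.
\end{enumerate}
\end{corollary}

\begin{proof}
For each memory bound $b$, the threshold problem is decidable \cite[Section~5]{GSW}. Trying all $b$ shows that the first problem is recursively enumerable. Its hardness, and the second and third claims, follow from Theorem~\ref{thm:main} for $\mathcal G_0$, where the best payoff with finite memory is $1$ if $\mathcal M$ halts and $0$ otherwise. A computable bound as in the fourth claim would reduce the halting problem to the threshold problem for $\mathcal G_0$ with a known memory bound. The fifth claim follows from $\mathcal G_1$ with threshold $1$.
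\end{proof}

\section{Conclusions}

For pure Nash equilibria and leader strategy profiles, the threshold problem is NP-complete when a memory bound is fixed \cite{GSW}. When the memory is only required to be finite, Theorem~\ref{thm:integer} and Corollary~\ref{cor:main} show that the problem is decidable for a rational discount factor $\lambda$ if and only if $1/\lambda$ is an integer. The same classification holds for the strict threshold problem with unrestricted memory, and for the question of whether finite memory is enough for optimality.

Two questions remain. Our construction uses a very large number of players, and we do not know what happens with two or three. We also do not settle the \emph{non-strict} threshold problem with unrestricted memory, which is at least as hard as the target discounted-sum problem \cite{FGR,BRB}. For Nash equilibria that problem is co-recursively enumerable \cite{Brice}, so a proof of its undecidability cannot map halting machines to positive instances, as ours does.

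\end{document}
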